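# Learning Curves of Gaussian Process Classification and Support Vector Machines for Matérn Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the teacher–student model of kernel learning, a target function is drawn from a Gaussian process (GP) and learned with a possibly different kernel. Its learning curves are well understood for regression. For classification in fixed dimension, the available predictions are heuristic, and they replace either the kernel features by Gaussian vectors or the random decision boundary by planes and spheres. We determine the classification curves up to constant factors for a Matérn teacher of smoothness $\nu$ in dimension $d\ge2$. The Bayes-optimal error from $n$ noiseless labels is of order $n^{-\nu/d}$ for $\nu<1$, $(\sqrt{\log n}/n)^{1/d}$ for $\nu=1$, and $n^{-\nu/(\nu+d-1)}$ for $\nu>1$. A tuned support vector machine (SVM) on the Sobolev space $H^s$ attains this order whenever $\nu<s-1/2$, and for many kernels no tuning is needed. In particular, for $d\ge3$ the hard-margin SVM with the Laplace kernel is rate-optimal for every $\nu<d/2$, and its error is of order $n^{-d/(3d-2)}$ for every $\nu>d/2$. All these rates are polynomially faster than those predicted with Gaussian features.

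## 1 Introduction

The test error of a learning method often decays as a power of the sample size. A standard model for explaining the exponent draws the target from a GP, called the *teacher*, and fits it with a kernel method, called the *student*. The exponent then depends on the dimension and on the smoothness of the two kernels.

Let $Z$ be a GP on $[0,1)^d$, and suppose that the learner sees $n$ random inputs with labels

$$y(x)=\operatorname{sign}Z(x).$$

We ask how fast the misclassification probability can decay, and whether the SVM achieves that speed. The methods used for regression do not answer these questions, since the posterior is not Gaussian and the SVM has no closed form. Moreover, the classes touch along a random boundary, which is fractal for rough teachers, and the teacher generally lies outside the student's function space.

**Contributions.** We first determine the order of the Bayes-optimal error for every $\nu>0$ and $d\ge2$. This is the learning curve of noiseless GP classification with the correct prior. We then show that the SVM attains this order for matched and mismatched students. Lastly, for a range of kernels that includes the Laplace kernel, we locate the smoothness beyond which the hard-margin SVM stops improving, and we determine its error there. In each case the upper and lower bounds match up to constants.

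**Related works.** Average-case learning curves for GP regression are reviewed in [1]. Mismatched kernels were studied by Sollich [2] and by Spigler, Geiger and Wyart [3], who also measured classification exponents on image data. For classification, replica calculations such as [4] let the dimension grow with the sample size.

Two works are closest to ours. Cui et al. [5] raise the problem of relating kernel spectra to classification error. They derive exponents, non-rigorously, under the assumption of Gaussian features. For the spectra of our model, their formula gives the SVM exponent $\min(\nu,s)/(d+\min(\nu,s))$. We show that it does not carry over to the true features. Paccolat, Spigler and Wyart [6] use GP teachers for regression, but planar and spherical boundaries for classification. Their scaling argument predicts the exponent in Theorem 4.3, and they anticipate that it fails for irregular boundaries. Their picture of a thin band of points corrected by local bumps is used in Lemma B.1.

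The exponent $\nu/(\nu+d-1)$ is minimax for boundaries that are graphs with bounded Hölder norm [7, 8]. Those upper bounds do not cover the zero set of a GP, and minimax lower bounds do not apply to a fixed prior. Worst-case rates for regularized SVMs appear in [9, 10]. The results of [11, 12] require a smooth conditional label probability, which noiseless labels do not have.

Our proofs use several existing techniques. Bounds on leave-one-out errors through dual variables go back to [13, 14]. We combine them with the determinant argument behind information gain bounds [15]. Iwazaki, Inatsu and Takeuchi [16] control the mass of a band around a threshold by the anti-concentration of a GP prior. We need two-point and conditional versions of that estimate (Lemma A.2).

## 2 Preliminaries

Let $d\ge2$ and $\mathcal X=[0,1)^d$. The inputs $x_1,x_2,\dots$ are i.i.d., with a density bounded above and away from zero on $\mathcal X$, and are independent of $Z$. We write $y_i=y(x_i)$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $d$, the input density and the two kernels. The letters $c$ and $K$ denote such constants.

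**Teacher.** The process $Z$ is a continuous, centered, stationary GP on $\mathbb R^d$. It has covariance $k_T$ and spectral density

$$S(w)\asymp(1+|w|)^{-2\nu-d},\qquad \nu>0.$$

This includes the Matérn-$\nu$ process with any length scale. Its reproducing kernel Hilbert space (RKHS) norm $\|\cdot\|_T$ is equivalent to that of $H^{\nu+d/2}(\mathbb R^d)$. Put $\bar\nu=\min(\nu,1)$, $D=d-\bar\nu$, and

$$\omega(t)=\begin{cases}t^\nu,&\nu<1,\\ t\sqrt{\log(e+1/t)},&\nu=1,\\ t,&\nu>1,\end{cases}\qquad N(t)=t^{-d}\omega(t).$$

Here $\omega(t)$ is the size of an increment of $Z$ over distance $t$. Up to a constant, $N(t)$ bounds the expected number of cubes of side $t$ that meet the decision boundary. The function $\omega$ is increasing, and

$$\omega(\tau t)\le\tau^{\bar\nu}\omega(t),\qquad N(\tau t)\le\tau^{-D}N(t)\qquad(\tau\ge1).\tag{1}$$

**Student.** The student kernel $k$ has an RKHS $\mathcal H=H^s(\mathbb R^d)$, $s>d/2$, whose norm $\|\cdot\|$ is equivalent to the Sobolev norm. Put $\xi=2s-d$. The Laplace kernel has $\xi=1$, and the matched choice $k=k_T$ has $\xi=2\nu$. For $C\in(0,\infty]$, the SVM is

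$$f_n=\arg\min_{f\in\mathcal H}\ \tfrac12\|f\|^2+C\sum_{i=1}^n\big(1-y_if(x_i)\big)_+ .$$

The value $C=\infty$ denotes the hard-margin SVM, which imposes $y_if(x_i)\ge1$ for all $i$.

**Learning curves.** The error of the SVM is

$$R_n(C)=\Pr\{y_{n+1}f_n(x_{n+1})\le0\},$$

where the probability is over the teacher and all inputs. Let $R_n^*$ be the smallest misclassification probability over all learning rules. It is attained by the GP classifier, which predicts the label with the larger posterior probability.

## 3 Leave-One-Out Analysis

This section states the three steps behind our upper bounds. Their proofs are in Appendix B.

Train the SVM on $n+1$ points. Write its solution as $f=\sum_i\alpha_iy_ik(x_i,\cdot)$, with dual variables $\alpha_i\in[0,C]$, and let $V$ be the optimal objective value. Let $f^{(i)}$ be the solution without point $i$, with the same $C$, and put $L=\#\{i:y_if^{(i)}(x_i)\le0\}$. By exchangeability,

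$$R_n(C)=\frac{\mathbb EL}{n+1}.\tag{2}$$

For a dyadic cube $Q\subset\mathcal X$, let $\ell_Q$ be its side and let $\alpha(Q)=\sum_{x_i\in Q}\alpha_i$.

**Proposition 3.1.** *For any distinct inputs and any labels,*

$$L\le\frac{4V}{C}+K\sum_{Q\text{ dyadic}}\log\big(1+\ell_Q^{\xi}\,\alpha(Q)\big).$$

Cubes on which the label is constant carry little dual mass. The sum is therefore governed by the number of cubes that meet the boundary.

**Lemma 3.2.** *Let $0<r\le1$ and $C\ge r^{-\xi}$. If $\mathbb EV\lesssim r^{-\xi}N(r)$, then $\mathbb EL\lesssim N(r)$.*

To bound $V$, we approximate the teacher accurately only near its zero set. Put $\mu=\min(\nu,s-1/2)$ and consider the condition

$$\nu<s-\tfrac12\qquad\text{or}\qquad\nu>s-\tfrac12\ge1.\tag{3}$$

For $d\ge3$, it excludes only $\nu=s-1/2$.

**Lemma 3.3.** *Assume (3), and let $0<r\le1$ and $\Delta=r^\mu$. There is a random $g\in\mathcal H$, depending only on $Z$, such that*

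$$y(x)g(x)\ge\frac{|Z(x)|}{\Delta}-1\quad\text{for all }x\in\mathcal X,\qquad\mathbb E\|g\|^2\lesssim r^{-\xi}N(r).$$

## 4 Theoretical Results

We begin with the optimal learning curve.

**Theorem 4.1.** *For every $d\ge2$ and $\nu>0$, as $n\to\infty$,*

$$R_n^*\asymp\begin{cases}n^{-\nu/d},&\nu<1,\\ \big(\sqrt{\log n}/n\big)^{1/d},&\nu=1,\\ n^{-\nu/(\nu+d-1)},&\nu>1.\end{cases}$$

Next we bound the error of the SVM.

**Theorem 4.2.** *Assume (3). For $n\ge2$, let $r\in(0,1)$ be the unique solution of $nr^\mu=N(r)$. Then $R_n(C)\lesssim r^\mu$ in each of the following cases:*

1. *$C=r^{-\xi}$;*
2. *$r^{-\xi}\le C\le\infty$ and $\xi<D$;*
3. *$r^{-\xi}\le C\le\infty$, $\nu<1$ and $d\ge3$.*

*If $\nu<s-1/2$, then $R_n(C)\asymp R_n^*$ in each case.*

For smoother teachers, the upper bound on the hard-margin SVM is also tight, although it is no longer the Bayes rate.

**Theorem 4.3.** *Let $d\ge3$, $\xi<d-1$ and $\nu>s-1/2$. Then, as $n\to\infty$,*

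$$R_n(\infty)\asymp n^{-(d-1+\xi)/(3d-3+\xi)}.$$

A matched student has $s-1/2=\nu+(d-1)/2>\nu$. Hence the matched SVM with $C=r^{-\xi}$ is always rate-optimal. Case 3 shows that when $\nu<1$ and $d\ge3$, the hard-margin SVM is rate-optimal with every Sobolev kernel.

For the Laplace kernel and $d\ge3$, the exponents $\beta$ in $n^{-\beta}$ are as follows.

| Teacher | Bayes-optimal | Hard-margin SVM | Gaussian features [5] |
|---|---|---|---|
| $\nu<1$ | $\frac{\nu}{d}$ | $\frac{\nu}{d}$ | $\frac{\nu}{\nu+d}$ |
| $1<\nu<\frac d2$ | $\frac{\nu}{\nu+d-1}$ | $\frac{\nu}{\nu+d-1}$ | $\frac{\nu}{\nu+d}$ |
| $\nu>\frac d2$ | $\frac{\nu}{\nu+d-1}$ | $\frac{d}{3d-2}$ | $\min\big(\frac{\nu}{\nu+d},\frac{d+1}{3d+1}\big)$ |

The last column uses the capacity $2s/d$ and source $\nu/(2s)$ of our model. It is strictly smaller than the SVM exponent in every row.

## 5 Conclusion

We determined the learning curve of noiseless GP classification for Matérn teachers and showed when the SVM attains it. Our SVM has no intercept, and its analysis requires condition (3). We have not determined the hard-margin curve outside cases 2 and 3 of Theorem 4.2. There, rare pairs of very close inputs defeat our bound on the objective, although case 1 still applies.

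## A Auxiliary Results

**Lemma A.1.** *Fix $a>0$.*

*(a) For $\rho\le1$, $\|u((\cdot-z)/\rho)\|_{H^a}^2\lesssim\rho^{d-2a}\|u\|_{H^a}^2$.*

*(b) If each point lies in the supports of at most $M$ of the functions $u_j$, then $\|\sum_ju_j\|_{H^a}^2\lesssim M\sum_j\|u_j\|_{H^a}^2$.*

*Proof.* Part (a) is a change of variables in the Fourier transform. For (b), use the Sobolev–Slobodeckij norm. Its integrands involve derivatives at one point or differences of derivatives at two points. At most $2M$ terms are nonzero in each integrand, and Cauchy–Schwarz applies. ∎

For a set $B$, write $\operatorname{osc}_B=\sup_BZ-\inf_BZ$. Fix a cube $\mathcal X^+$ large enough to contain all cubes used below.

**Lemma A.2.**

*(a) Suppose that $u_1,\dots,u_M\in C_c^\infty$ satisfy $\|\sum_jc_ju_j\|_T^2\le\frac12\sum_jc_j^2$ for all real $c_j$. Then $Z$ has the law of $Z_0+\sum_j\zeta_ju_j$. Here the $\zeta_j$ are i.i.d. standard normal, and $Z_0$ is an independent continuous centered GP with covariance between $k_T/2$ and $k_T$ in the positive semidefinite order.*

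*(b) Let $Y$ be $Z$ or any such $Z_0$. For $t>0$ and distinct $x,z\in\mathcal X$,*

$$\Pr\{|Y(x)|\le t\}\lesssim t,\qquad\Pr\{|Y(x)|\le t,\ |Y(z)|\le t\}\lesssim\frac{t^2}{\omega(|x-z|)}.$$

*(c) If $B$ is a cube of side $O(\ell)$ and $\ell\le1$, then $(\mathbb E\operatorname{osc}_B^4)^{1/4}\lesssim\omega(\ell)$.*

*(d) On $\mathcal X^+$ we may write $Z=\zeta+Z'$, where $\zeta$ is a nondegenerate normal variable independent of $Z'$. For every $B\subset\mathcal X^+$ and every $Z'$-measurable $t\ge0$,*

$$\Pr\{\inf_B|Z|\le t\mid Z'\}\lesssim t+\operatorname{osc}_B.$$

*Proof.* (a) Let $\Lambda$ be a finite linear combination of point evaluations. Since $|\Lambda u|^2\le\|u\|_T^2\operatorname{Var}(\Lambda Z)$,

$$\sum_j(\Lambda u_j)^2=\sup_{\sum c_j^2=1}\Big(\Lambda\sum_jc_ju_j\Big)^2\le\tfrac12\operatorname{Var}(\Lambda Z).$$

Thus $k_T-\sum_ju_j\otimes u_j$ is a covariance with the stated bounds. Its increment variances are dominated by those of $Z$, so it has a continuous version.

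(b) Splitting the spectral integral at $|w|=1/|v|$ gives, for bounded $v$,

$$k_T(0)-k_T(v)=\int S(w)(1-\cos w\cdot v)\,dw\asymp\omega(|v|)^2.$$

The frequencies near zero give $k_T(0)+k_T(v)\gtrsim1$. Hence $\operatorname{Var}Y(x)\asymp1$, and the covariance determinant of $(Y(x),Y(z))$ is $\gtrsim\omega(|x-z|)^2$. Bound each Gaussian density by its maximum.

(c) On $B$, the canonical distance of $Z$ is $\lesssim\omega(\ell)(|x-z|/\ell)^{\bar\nu/2}$. Dudley's entropy bound gives $\mathbb E\operatorname{osc}_B\lesssim\omega(\ell)$. The Borell–TIS inequality then gives the fourth moment bound [18].

(d) Apply (a) to a small multiple of a smooth cutoff that equals one on $\mathcal X^+$. The oscillation depends only on $Z'$. Given $Z'$, the event confines $\zeta$ to an interval of length $2t+\operatorname{osc}_B$. ∎

By (1), for fixed $0\le a<D$ we also have

$$\int_{|v|\le\rho}\frac{dv}{|v|^a\,\omega(|v|)}\lesssim\frac{\rho^{d-a}}{\omega(\rho)}.\tag{4}$$

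**Wavelets.** Fix a compactly supported orthogonal wavelet basis $(\psi_\lambda)$ of $L^2(\mathbb R^d)$, whose smoothness and number of vanishing moments exceed $\max(s,\nu)$. It consists of scaling functions at scale $1$ and wavelets at scales $\ell_\lambda\in\{1,\frac12,\frac14,\dots\}$. We use the normalization $\psi_\lambda=\psi(\cdot/\ell_\lambda-j)$, $j\in\mathbb Z^d$, so the coefficients of $u$ are $a_\lambda(u)=\ell_\lambda^{-d}\int u\psi_\lambda$. The following facts are standard [17].

- The $\psi_\lambda$ are uniformly bounded. Each is supported in a cube $B_\lambda$ of side $O(\ell_\lambda)$, and these cubes have bounded overlap at each scale.
- The expansion of a continuous function converges locally uniformly.
- $\|u\|^2\asymp\sum_\lambda\ell_\lambda^{-\xi}a_\lambda(u)^2$.

For a wavelet of scale $\ell$, the vanishing moments give

$$\operatorname{Var}a_\lambda(Z)=\int S(w)|\hat\psi(\ell w)|^2dw\lesssim\ell^{2\nu}\int|v|^{-2\nu-d}|\hat\psi(v)|^2dv\lesssim\ell^{2\nu}.\tag{5}$$

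## B Proofs

### B.1 Leave-One-Out Bounds

The optimality conditions of the SVM state that $\alpha_i=0$ if $y_if(x_i)>1$, and $\alpha_i=C$ if $y_if(x_i)<1$. The second case does not occur when $C=\infty$. Since $\|f\|^2=\sum_i\alpha_iy_if(x_i)$, the sum $\sum_i\alpha_i$ equals $\|f\|^2$ plus the penalty term of the objective. Therefore

$$\|f\|^2\le\sum_i\alpha_i\le2V.\tag{6}$$

*Proof of Proposition 3.1.* By (6), at most $4V/C$ indices have $\alpha_i>C/2$. Let $I$ be the set of leave-one-out errors with $\alpha_i\le C/2$. If $\alpha_i=0$, then $f^{(i)}=f$ and $y_if(x_i)\ge1$. Hence every $i\in I$ has $\alpha_i>0$ and $y_if(x_i)=1$.

Fix $i\in I$. Let $\alpha'$ be the dual variables of $f^{(i)}$, with $\alpha_i'=0$, and put $h=f-f^{(i)}$. Then

$$\|h\|^2=\sum_j(\alpha_j-\alpha_j')\,y_jh(x_j).$$

By the optimality conditions, every term with $j\ne i$ is nonpositive. For $j\in I\setminus\{i\}$ we have $y_jf(x_j)=1$, so there are two further implications:

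- If $y_jh(x_j)<0$, then $\alpha_j'=0$.
- If $y_jh(x_j)>0$, then $\alpha_j'=C\ge2\alpha_j$.

In both cases the term is at most $-\alpha_j|h(x_j)|$. Put $u=y_ih(x_i)\ge1$ and $G=y_ih/u$. Dividing by $u$ gives

$$G(x_i)=1,\qquad\|G\|^2+\sum_{j\in I\setminus\{i\}}\alpha_j|G(x_j)|\le\alpha_i.$$

Order $I$ by nonincreasing $\alpha_j$, and write $j\prec i$ if $j$ comes before $i$. For such $j$, the last inequality forces $|G(x_j)|\le1$. Consequently,

$$\|G\|^2+\sum_{j\prec i}\alpha_jG(x_j)^2\le\alpha_i.\tag{7}$$

Define $\Phi(x)=(K\ell_\lambda^{\xi/2}\psi_\lambda(x))_\lambda\in\ell^2$ and $\Phi_j=\Phi(x_j)$. For $K$ large enough, every $G\in\mathcal H$ equals $\langle\theta,\Phi(\cdot)\rangle$ for some $\theta$ with $\|\theta\|_{\ell^2}\le\|G\|$. Let $A_i=\mathrm{Id}+\sum_{j\prec i}\alpha_j\Phi_j\Phi_j^\top$. Cauchy–Schwarz and (7) give

$$1=\langle\theta,\Phi_i\rangle^2\le(\theta^\top A_i\theta)(\Phi_i^\top A_i^{-1}\Phi_i)\le\alpha_i\Phi_i^\top A_i^{-1}\Phi_i.$$

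Adding $\alpha_i\Phi_i\Phi_i^\top$ to $A_i$ therefore at least doubles its determinant. By Hadamard's inequality, applied to finite sets of coordinates and then in the limit,

$$2^{|I|}\le\det\Big(\mathrm{Id}+\sum_{i\in I}\alpha_i\Phi_i\Phi_i^\top\Big)\le\prod_\lambda\Big(1+K^2\ell_\lambda^\xi\sum_i\alpha_i\psi_\lambda(x_i)^2\Big).$$

At each scale, every $B_\lambda$ meets boundedly many dyadic cubes, and conversely. Take logarithms and use the subadditivity of $\log(1+\cdot)$. ∎

*Proof of Lemma 3.2.* Call a dyadic cube $Q$ *mixed* if $Z$ has a zero in its closed concentric triple $3Q$, and *pure* otherwise. Descendants of pure cubes are pure. Let $M_\ell$ be the number of mixed cubes of side $\ell$. Lemma A.2(c,d), with $t=0$, gives $\mathbb EM_\ell\lesssim N(\ell)$.

The term $4V/C$ in Proposition 3.1 has expectation $\lesssim N(r)$. We cover the remaining sum by three groups of cubes.

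*Cubes of side less than $r$.* By $\log(1+z)\le z$ and (6), these contribute $\lesssim r^\xi V$. The expectation is $\lesssim N(r)$.

*Mixed cubes of side $\ell\ge r$.* For $b\ge1$ we have $\log(1+z)\le\log b+z/b$. With $b=(\ell/r)^{\xi+1}$, the contribution at scale $\ell$ is at most

$$(\xi+1)M_\ell\log(\ell/r)+2Vr^\xi\,(r/\ell).$$

By (1), the expectations sum over dyadic $\ell\ge r$ to $O(N(r))$.

*Maximal pure cubes of side $t\ge r$ and their descendants.* Let $\mathcal W_t$ be the set of maximal pure cubes of side $t$. Each is the root or has a mixed parent, so $\mathbb E|\mathcal W_t|\lesssim N(t)$.

For $Q\in\mathcal W_t$, let $\chi_Q\ge0$ be a rescaled copy of a fixed smooth bump, equal to one on $Q$ and supported in $3Q$. All labels in $3Q$ agree, so

$$\alpha(Q)\le\Big|\sum_i\alpha_iy_i\chi_Q(x_i)\Big|=|\langle f,\chi_Q\rangle|.$$

Lemma A.1 gives $\|\sum_Qc_Q\chi_Q\|^2\lesssim t^{-\xi}\sum_Qc_Q^2$. By duality, $\sum_Q\langle f,\chi_Q\rangle^2\lesssim t^{-\xi}\|f\|^2$. Thus the numbers $z_Q=t^\xi\alpha(Q)$ satisfy

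$$\sum_{Q\in\mathcal W_t}z_Q^2\lesssim t^\xi V.$$

Put $q=d/(d+\xi)$. By concavity within each generation, $Q$ and its descendants contribute at most

$$\sum_{j\ge0}2^{jd}\log\big(1+2^{-j(d+\xi)}z_Q\big)\lesssim z_Q^q.$$

Indeed, with $v_j=2^jz_Q^{-1/(d+\xi)}$, the sum is $z_Q^q\sum_jv_j^d\log(1+v_j^{-d-\xi})$, and this last series is uniformly bounded.

Write $t=\tau r$. Hölder's inequality and (1) give

$$\mathbb E\sum_{Q\in\mathcal W_t}z_Q^q\lesssim N(t)^{1-q/2}(t^\xi\,\mathbb EV)^{q/2}\lesssim N(r)\,\tau^{-D(1-q/2)+\xi q/2}.$$

Since $D\ge d-1\ge d/2$, we have $\xi q/2=(d/2)(1-q)\le D(1-q)$. The exponent of $\tau$ is therefore at most $-Dq/2<0$. Summing over dyadic $t\ge r$ gives $O(N(r))$. ∎

### B.2 Approximation of the Teacher

*Proof of Lemma 3.3.* Consider only basis functions whose support meets $\mathcal X$. There are $O(\ell^{-d})$ of them at scale $\ell$. Write $a_\lambda=a_\lambda(Z)$ and $m_\lambda=\inf_{B_\lambda}|Z|$. Let $A\ge1$ bound $\sum_{\ell_\lambda=\ell}|\psi_\lambda(x)|$ for all $x$ and $\ell$.

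Choose positive weights $b_\ell$, specified below, with $\sum_\ell b_\ell\le1/(2A)$. Form $\tilde Z$ from the expansion of $Z$ by keeping the scaling functions and those wavelets for which

$$|a_\lambda|>b_{\ell_\lambda}(m_\lambda+\Delta).$$

If $\psi_\lambda(x)\ne0$, then $m_\lambda\le|Z(x)|$. The discarded terms thus give

$$|Z(x)-\tilde Z(x)|\le\tfrac12\big(|Z(x)|+\Delta\big)\qquad(x\in\mathcal X).$$

Hence $g=2\tilde Z/\Delta$ satisfies the pointwise claim.

Wavelets integrate to zero, so their coefficients are functions of the process $Z'$ in Lemma A.2(d). A kept wavelet of scale $\ell$ has $|a_\lambda|>b_\ell\Delta$ and $m_\lambda\le|a_\lambda|/b_\ell$. Condition on $Z'$, and then use Hölder's inequality, (5) and Lemma A.2(c):

$$\begin{aligned}\mathbb E\big[a_\lambda^2\mathbf 1\{\lambda\text{ kept}\}\big]&\lesssim\mathbb E\Big[a_\lambda^2\,\mathbf 1\{|a_\lambda|>b_\ell\Delta\}\Big(\frac{|a_\lambda|}{b_\ell}+\operatorname{osc}_{B_\lambda}\Big)\Big]\\&\lesssim\frac{\ell^{2\nu}\omega(\ell)}{b_\ell}\exp\big(-c\,b_\ell^2\Delta^2\ell^{-2\nu}\big).\end{aligned}$$

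Here we used $\ell^\nu\le\omega(\ell)$ for $\ell\le1$. It follows that

$$\mathbb E\|\tilde Z\|^2\lesssim1+\sum_{\ell\le1\text{ dyadic}}\frac{\ell^{2\nu-2s}\omega(\ell)}{b_\ell}\exp\big(-c\,b_\ell^2\Delta^2\ell^{-2\nu}\big).\tag{8}$$

Suppose first that $\nu<s-1/2$, so $\Delta=r^\nu$ and $\kappa:=2s-2\nu-\bar\nu>0$. Take

$$b_\ell=c\min(\ell/r,r/\ell)^\delta,\qquad0<\delta<\min(\kappa,\nu),$$

and put $F=r^{2\nu-2s}\omega(r)$. By (1), $F\gtrsim1$. For $\tau\ge1$, the term of (8) with $\ell=\tau r$ is $\lesssim F\tau^{\delta-\kappa}$. The term with $\ell=r/\tau$ is $\lesssim F\tau^{2s+\delta}\exp(-c\tau^{2\nu-2\delta})$. Both series converge, so

$$\mathbb E\|g\|^2\lesssim F/\Delta^2=r^{-\xi}N(r).$$

Suppose instead that $\nu>s-1/2\ge1$, so $\omega(\ell)=\ell$. Take $b_\ell=c\ell^\delta$ with $0<\delta<2\nu-2s+1$. Then (8) is bounded, and

$$\mathbb E\|g\|^2\lesssim\Delta^{-2}=r^{1-2s}=r^{-\xi}N(r).\qquad∎$$

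### B.3 Upper Bound for the SVM

The function $r^\mu/N(r)$ is continuous and increases strictly from zero, so $r$ in Theorem 4.2 is well defined. Put $\Delta=r^\mu$. Then $n\Delta=N(r)$.

**Lemma B.1.** *In each case of Theorem 4.2, $\mathbb EV\lesssim r^{-\xi}N(r)$.*

*Proof.* Take $g$ from Lemma 3.3 and let $J=\{i:|Z(x_i)|<4\Delta\}$. Then $y_ig(x_i)\ge-1$ for all $i$, and $y_ig(x_i)\ge3$ for $i\notin J$. Lemma A.2(b) gives $\mathbb E|J|\lesssim n\Delta=N(r)$.

*Case 1.* Evaluating the objective at $g$ gives $V\le\frac12\|g\|^2+2r^{-\xi}|J|$, which suffices.

In the other two cases, we correct $g$ so that every margin is at least one. This bounds $V$ for all $C$. Fix a smooth $\chi$ with values in $[0,1]$, supported in the open unit ball, with $\chi(0)=1$.

*Case 2.* For $i\in J$, put

$$\rho_i=\tfrac12\min\Big(r,\min_{j\in J\setminus\{i\}}|x_i-x_j|\Big),\qquad h=2\sum_{i\in J}y_i\,\chi\Big(\frac{\cdot-x_i}{\rho_i}\Big).$$

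The supports are disjoint. Thus $|h|\le2$ everywhere, and $y_ih(x_i)=2$ for $i\in J$. All margins of $g+h$ are at least one.

Lemma A.1 gives $\|h\|^2\lesssim\sum_{i\in J}\rho_i^{-\xi}$. Bound each nearest-neighbor term by a sum over pairs. Since $\xi<D$, Lemma A.2(b) and (4) give

$$\mathbb E\|h\|^2\lesssim n\Delta r^{-\xi}+n^2\Delta^2\int_{|v|\le r}\frac{dv}{|v|^\xi\omega(|v|)}\lesssim r^{-\xi}\Big(n\Delta+\frac{(n\Delta)^2}{N(r)}\Big)\lesssim r^{-\xi}N(r).$$

*Case 3.* Here $r=n^{-1/d}$. Let $\mathcal N_i=\{j\ne i:|x_j-x_i|<r\}$ and

$$h_i(x)=\chi\Big(\frac{x-x_i}{r}\Big)\prod_{j\in\mathcal N_i}\Big(1-\frac{(x-x_i)\cdot(x_j-x_i)}{|x_j-x_i|^2}\Big).$$

This function equals one at $x_i$ and vanishes at every other input. Hence all margins of $g+h$ are at least one, where $h=2\sum_{i\in J}y_ih_i$.

In the variable $(x-x_i)/r$, each affine factor multiplies the $C^{\lceil s\rceil}$ norm on the unit ball by at most $Kr/|x_j-x_i|$. By Lemma A.1(a),

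$$\|h_i\|^2\lesssim r^{-\xi}\prod_{j\in\mathcal N_i}\frac{K^2r^2}{|x_j-x_i|^2}.$$

Group the inputs by a grid of cubes of diameter $r/2$. The group containing $i$ has at most $1+|\mathcal N_i|\le2^{|\mathcal N_i|}$ members. Apply Cauchy–Schwarz within groups and Lemma A.1(b) across groups:

$$\|h\|^2\lesssim r^{-\xi}\sum_{i\in J}\prod_{j\in\mathcal N_i}\frac{2K^2r^2}{|x_j-x_i|^2}.$$

Given the inputs, $\Pr\{i\in J\}\lesssim\Delta$. Given $x_i$, independence of the other inputs bounds the expectation of the product by

$$\Big(1+K'\int_{|v|<r}\frac{r^2}{|v|^2}\,dv\Big)^n\le\exp(K''nr^d)\lesssim1,$$

where the integral is finite because $d\ge3$. Thus $\mathbb E\|h\|^2\lesssim r^{-\xi}n\Delta=r^{-\xi}N(r)$. ∎

*Proof of Theorem 4.2.* Lemmas B.1 and 3.2 give $\mathbb EL\lesssim N(r)=nr^\mu$. By (2), $R_n(C)\lesssim r^\mu$. When $\nu<s-1/2$ we have $\mu=\nu$, and Lemma B.2 below gives $R_n(C)\ge R_n^*\gtrsim r^\nu$. ∎

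### B.4 The Bayes-Optimal Learning Curve

**Lemma B.2.** *If $n\ge2$ and $nr^\nu=N(r)$, then $R_n^*\gtrsim r^\nu$.*

*Proof.* We use a sign-flipping argument of Assouad type inside the GP prior. Partition $\mathcal X$ into cubes $Q=z_Q+[0,\rho)^d$, where $1/\rho$ is an integer. Fix a nonzero $u\in C_c^\infty((0,1)^d)$ with $0\le u\le1$, and put

$$u_Q=c_0\rho^\nu\,u\big((\cdot-z_Q)/\rho\big).$$

By Lemma A.1 with $a=\nu+d/2$, Lemma A.2(a) applies for a small $c_0$ independent of $\rho$. So we may write $Z=Z_0+\sum_Q\zeta_Qu_Q$.

Replacing $\zeta_Q$ by $-\zeta_Q$ preserves the joint law. Apart from null events, it changes the label exactly on

$$E_Q=\{x\in Q:|Z_0(x)|<|\zeta_Q|u_Q(x)\}.$$

Let $A_Q$ be the event that the test input lies in $E_Q$ and no training input does. The flip preserves $A_Q$. On this event it also preserves the training data and reverses the test label. Hence any learning rule errs with conditional probability at least $1/2$ on $A_Q$.

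The events $A_Q$ are disjoint. Writing $\pi_Q$ for the input probability of $E_Q$, we obtain

$$R_n^*\ge\tfrac12\sum_Q\mathbb E\big[\pi_Q(1-\pi_Q)^n\big]\ge\tfrac12\sum_Q\big(\mathbb E\pi_Q-n\,\mathbb E\pi_Q^2\big).$$

We have $\operatorname{Var}Z_0(x)\asymp1$, and $u_Q\asymp\rho^\nu$ on a fixed fraction of $Q$. Therefore $\mathbb E\pi_Q\gtrsim\rho^{d+\nu}$. Conditioning on $\zeta_Q$ and using Lemma A.2(b) and (4) gives

$$\mathbb E\pi_Q^2\lesssim\rho^{2\nu}\int_Q\int_Q\frac{dx\,dz}{\omega(|x-z|)}\lesssim\frac{\rho^{2\nu+2d}}{\omega(\rho)}.$$

Consequently,

$$R_n^*\ge c\rho^\nu\Big(1-K\frac{n\rho^\nu}{N(\rho)}\Big).$$

For $\rho\le r$, (1) gives $n\rho^\nu/N(\rho)\le(\rho/r)^{\nu+D}$. Choose $\rho\asymp r$ small enough that the bracket is at least $1/2$. ∎

*Proof of Theorem 4.1.* Choose a student with $s>\max(d/2,\nu+1/2)$. The upper bound in case 1 of Theorem 4.2 and Lemma B.2 give $R_n^*\asymp r^\nu$, where $nr^{\nu+d}=\omega(r)$. Solving this equation in the three cases gives the stated rates. ∎

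### B.5 Saturation of the Hard-Margin SVM

Assume the hypotheses of Theorem 4.3. Then $s>3/2$ and $\omega(t)=t$, and

$$\Delta=r^{s-1/2}=o(r),\qquad n\Delta r^{d-1}=1,\qquad\Delta=n^{-(d-1+\xi)/(3d-3+\xi)}.$$

Fix a non-integer $\nu'\in(s-1/2,\nu)$, and write $x=(x',x_d)$. Let $\mathcal E$ be the event that the labels on $\mathcal X$ equal $\operatorname{sign}(x_d-\varphi(x'))$ for a $1$-Lipschitz function $\varphi\in C^{\nu'}([0,1]^{d-1})$ with values in $[1/4,3/4]$.

This event has positive probability. The spectral bound and Kolmogorov's criterion give $Z\in C^{\nu'}$ locally, almost surely. Lemma A.2(a) lets us write $Z=Z_0+c\zeta(x_d-1/2)$ on $\mathcal X$. Given $Z_0$, the implicit function theorem shows that $\mathcal E$ holds for all sufficiently large $\zeta$.

We use two facts about polynomials.

- On a fixed box, each $u\in H^s$ admits a polynomial $P$ of degree less than $s$ with $\|u-P\|_{H^s}\lesssim|u|_{H^s}$. Here $|\cdot|_{H^s}$ is the top-order seminorm [19].
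- There is $\theta\in(0,1/6)$, depending only on $d$ and $s\nu$, with the following property. If a polynomial of degree at most $s\nu$ reaches absolute value $1/2$ on a cube in $\mathbb R^{d-1}$, then its absolute value exceeds $3\theta$ on at least half of that cube. This follows from the Remez inequality [20].

**Lemma B.3.** *For each $\Lambda\ge1$ there is $c_\Lambda>0$ such that the following holds for every teacher in $\mathcal E$. With probability tending to one over the inputs, every $f\in\mathcal H$ with $\|f\|\le\Lambda/\Delta$ and $\min_{i\le n}|f(x_i)|\ge1$ has error at least $c_\Lambda\Delta$.*

*Proof.* Place $M=\lfloor1/r\rfloor^{d-1}$ disjoint cubes $U$ of side $r$ in $[0,1)^{d-1}$, with centers $z_U$. For a constant $\eta\in(0,1)$ chosen below, define

$$B_U=U\times[\varphi(z_U)-dr,\ \varphi(z_U)+dr],\qquad T_U=\{x:x'\in U,\ |x_d-\varphi(x')|\le\eta\Delta\}.$$

For large $n$ we have $T_U\subset B_U\subset\mathcal X$.

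Each $T_U$ has volume $2\eta/n$, so it contains an input with probability at least $2c_1\eta$, for a constant $c_1>0$. Occupancy indicators of disjoint sets are negatively correlated. By Chebyshev's inequality, at least $c_1\eta M$ of these sets are occupied with probability tending to one. We work on this event and fix $f$ as in the statement.

*Local approximation.* Rescale each $B_U$ to a fixed box, and apply polynomial approximation and Sobolev embedding. With $\gamma=\min(\xi,2)/4$, we obtain $f=P_U+h_U$ on $B_U$, where $\deg P_U<s$ and

$$|h_U(x)-h_U(z)|\le e_U\Big(\frac{|x-z|}{r}\Big)^\gamma,\qquad\int_{B_U}|\nabla h_U|^2\le r^{d-2}e_U^2.$$

Here $e_U=Kr^{\xi/2}|f|_{H^s(B_U)}$. The boxes are disjoint, so

$$\sum_Ue_U^2\lesssim r^\xi\|f\|^2\lesssim\Lambda^2M.\tag{9}$$

Let $\sigma_U=\sup_{B_U}|\partial_dP_U|$. Equivalence of norms on polynomials gives

$$\sigma_U^2\lesssim r^{-d}\int_{B_U}|\partial_df|^2+r^{-2}e_U^2.$$

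Since $s>3/2$, the one-dimensional Sobolev embedding gives $\int\sup_{x_d}|\partial_df|^2\,dx'\lesssim\|f\|^2$. Each box has height $2dr$, and $\Delta\le r$. Hence

$$\sum_U\sigma_U^2\lesssim r^{1-d}\|f\|^2+r^{-2}\Lambda^2M\lesssim\Lambda^2M/\Delta^2.\tag{10}$$

By (10), at most $K\Lambda^2\eta^2M/\theta^2$ cubes have $\sigma_U\eta\Delta>\theta$. Choose $\eta$ so that this number is at most $c_1\eta M/3$. By (9), there is a constant $e_*$ such that at most $c_1\eta M/3$ cubes have $e_U>e_*$. At least $c_1\eta M/3$ occupied cubes therefore satisfy

$$\sigma_U\eta\Delta\le\theta,\qquad e_U\le e_*.$$

*Error in each remaining cube.* Take such a $U$ and an input $x_i\in T_U$. Choose a subcube $U'\subset U$ of side $\rho r$ that contains $x_i'$, and put $T'=\{x\in T_U:x'\in U'\}$. For fixed $\rho$ and large $n$, the diameter of $T'$ is at most $3\sqrt d\,\rho r$. Fix $\rho\in(0,1)$ with $e_*(3\sqrt d\,\rho)^\gamma\le\theta$. Then $h_U$ oscillates by at most $\theta$ on $T'$.

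Let $\varphi_U$ be the Taylor polynomial of $\varphi$ at $z_U$ of degree $\lfloor\nu'\rfloor$. Since $r^{\nu'}=o(\Delta)$, we have $|\varphi-\varphi_U|\le\eta\Delta$ on every $U$ for large $n$. The polynomial

$$W(x')=P_U\big(x',\varphi_U(x')\big)+h_U(x_i)$$

has degree at most $s\nu$. On $T'$ it satisfies

$$|f(x)-W(x')|\le\theta+2\sigma_U\eta\Delta\le3\theta.$$

Thus $|W(x_i')|\ge1-3\theta\ge1/2$, and so $|W|>3\theta$ on at least half of $U'$. Above each such $x'$, the sign of $f$ is constant on the vertical segment of $T'$. The true label changes at the midpoint of that segment, so half of it is misclassified.

The misclassified volume in $T'$ is therefore at least $\frac12(\rho r)^{d-1}\eta\Delta$. Summing over the remaining cubes gives error at least $c_\Lambda\Delta$. The constants $\eta$, $e_*$ and $\rho$ depend on $\Lambda$ but not on $f$ or on the teacher. ∎

*Proof of Theorem 4.3.* The upper bound is case 2 of Theorem 4.2. For the lower bound, removing a point cannot increase the objective, so Lemma B.1 gives

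$$\mathbb E\|f_n\|^2\le2\,\mathbb EV\lesssim\Delta^{-2}.$$

By Markov's inequality, we can fix $\Lambda$ such that $\Pr\{\|f_n\|>\Lambda/\Delta\}\le\Pr(\mathcal E)/2$ for all $n\ge2$. The hard-margin solution has $|f_n(x_i)|\ge1$ for all $i\le n$. Lemma B.3 and dominated convergence over the teacher now yield

$$\liminf_{n\to\infty}\frac{R_n(\infty)}{\Delta}\ge\tfrac12c_\Lambda\Pr(\mathcal E)>0.\qquad∎$$
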